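\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sparse recovery for eigenfunction expansions\\ on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an $s$-sparse expansion in the first $N$ Laplace eigenfunctions of any compact $d$-dimensional manifold can be stably recovered from
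\[
\min\{s^{(d+1)/2}N^{(d-1)/(2d)},\ s^{2/(d+1)}N^{(d-1)/d},\ N\}
\]
random point samples, up to logarithmic factors. For a suitable basis of spherical harmonics, no choice of points and no algorithm does better at any sparsity level. We also find the smallest exponent $\gamma$ for which about $sN^\gamma$ points always suffice to recover all $s$-sparse expansions at once. On surfaces it is $2/5$. The upper bounds combine Sogge's $L_p$ estimates with an $\ell_p$ preconditioner. The lower bound uses a basis of focused Gaussian beams.
\end{abstract}

\section{Introduction}

An $s$-sparse expansion in a uniformly bounded orthonormal system of size $N$ can be recovered from about $s$ random samples \cite{RV,FR}. (In this section we ignore logarithmic factors.) Eigenfunctions of a curved manifold can be far from bounded, and it is natural to ask how many additional samples this costs. For the standard spherical harmonics on $S^2$, Rauhut and Ward \cite{RW} showed by preconditioning that $sN^{1/4}$ samples suffice. Burq, Dyatlov, Ward and Zworski \cite{BDWZ} lowered this to $sN^{1/6}$ and extended it to convex surfaces of revolution. Both arguments depend on separation of variables. For a general manifold of dimension $d$, or a general basis of spherical harmonics, the best bound we are aware of is $sN^{(d-1)/d}$ \cite[Corollary 2]{BDWZ}. It comes from the $L_\infty$ estimate for eigenfunctions, and no reduction to a bounded system can improve it in general (Remark \ref{rem:bounded}).

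In this paper we find the optimal general bound. On a surface, a given expansion can be recovered from $\min\{s^{3/2}N^{1/4},s^{2/3}N^{1/2},N\}$ samples, and a single set of $sN^{2/5}$ points recovers all expansions by $\ell_1$-minimization. The first bound is sharp for every $s$, and the exponent $2/5$ in the second cannot be lowered. Thus the factor $N^{1/4}$ of \cite{RW}, although not optimal for the standard basis, is the correct one at small sparsity when the eigenbasis is arbitrary. In dimension $d$, fewer than $N$ samples now suffice up to sparsity $N^{(d+1)/(2d)}$, compared with $N^{1/d}$ before.

Our sampling density is built from the $\ell_p$-norm of the vector of eigenfunction values, where $p$ is Sogge's critical exponent \cite{Sogge}. The choice $p=\infty$ corresponds to the preconditioning of \cite{RWLeg,RW,KW}, and $p=2$ to Christoffel sampling for least squares \cite{CM}. The sampling matrix still has heavy tails, so we bound it only from below. This idea appears in \cite{LM,DLR}, under small ball and moment assumptions that eigenfunctions need not satisfy. We use the empirical process estimates of \cite{BDJR,GMPT} and weighted $\ell_1$-minimization \cite{RWw}. For the related use of eigenfunction estimates in uncertainty principles, see \cite{IP}. In the lower bound we represent beams by complex source points, as Deschamps did in optics \cite{Des}, and we orthonormalize well separated beams, as Han did to obtain many harmonics of large $L_p$-norm \cite{Han}.

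\section{Background and notation}

Let $M$ be a smooth compact Riemannian manifold without boundary, of dimension $d\ge2$, with normalized volume measure $\nu$. Let $\psi_1,\psi_2,\dots$ be any orthonormal basis of $L_2(\nu)$ consisting of eigenfunctions of $-\Delta$, ordered by increasing eigenvalue. Put
\[
p=\frac{2(d+1)}{d-1}.
\]
Sogge's theorem \cite{Sogge} states that a normalized eigenfunction with eigenvalue $\lambda^2$ has $L_p$-norm at most $C(1+\lambda)^{1/p}$. Together with the local Weyl law \cite{Hor}, it gives a constant $C_M$ such that
\begin{equation}\label{eq:sogge}
\max_{j\le N}\int_M|\psi_j|^p\,d\nu\le C_MN^{1/d},\qquad \sup_{x\in M}\sum_{j\le N}|\psi_j(x)|^2\le C_MN .
\end{equation}

We consider expansions $f=\sum_{j\le N}c_j\psi_j$. A vector $c\in\C^N$ is \emph{$s$-sparse} if it has at most $s$ nonzero entries, and $\sigma_s(c)_1$ denotes the $\ell_1$-distance from $c$ to the set of $s$-sparse vectors. For weights $\omega_j\ge1$ we write $\|z\|_{\omega,1}=\sum_j\omega_j|z_j|$. The product $x\cdot z=\sum_j x_jz_j$ is always bilinear. Constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $M$ unless stated otherwise.

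\section{Main results}

We draw $x_1,\dots,x_m$ independently from the probability measure $\rho\,d\nu$, where
\begin{equation}\label{eq:rho}
\rho=\frac12+\frac{W}{2\int W\,d\nu},\qquad W(x)=\Big(\sum_{j\le N}|\psi_j(x)|^p\Big)^{2/p}.
\end{equation}
This density does not depend on $s$. We observe values $y_i$ with $|y_i-f(x_i)|\le\varepsilon$, and precondition by setting
\[
\Psi_{ij}=\frac{\psi_j(x_i)}{\sqrt{m\rho(x_i)}},\qquad \widetilde y_i=\frac{y_i}{\sqrt{m\rho(x_i)}} .
\]
The reconstruction $\widehat c$ is any solution of the convex program
\begin{equation}\label{eq:bp}
\min_{z\in\C^N}\|z\|_{\omega,1}\quad\text{subject to}\quad\|\Psi z-\widetilde y\|_2\le\sqrt2\,\varepsilon .
\end{equation}
Since $\rho\ge1/2$, the vector $c$ is feasible. We aim at the same kind of guarantee as in \cite{RW}, namely
\begin{equation}\label{eq:err}
\|c-\widehat c\|_2\le\frac{5\,\sigma_s(c)_1}{\sqrt s}+6\varepsilon .
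\end{equation}
Throughout, $N\ge2$, $1\le s\le N$, and
\[
\gamma=\frac{(d-1)(d+2)}{d(d+3)},\qquad
\mm(s,N)=\min\Big\{s^{\frac{d+1}2}N^{\frac{d-1}{2d}},\ s^{\frac2{d+1}}N^{\frac{d-1}d},\ N\Big\}.
\]

The first result concerns ordinary $\ell_1$-minimization and holds for all expansions simultaneously.

\begin{theorem}[Uniform recovery]\label{thm:uniform}
Suppose that
\[
m\ge C\min\big\{sN^{\gamma},\ s^{\frac2{d+1}}N^{\frac{d-1}d},\ N\big\}\log^3N ,
\]
and let all $\omega_j=1$. With probability at least $1-N^{-10}$, the bound \eqref{eq:err} holds for all $c\in\C^N$, all $\varepsilon\ge0$ and all data with $|y_i-f(x_i)|\le\varepsilon$.
\end{theorem}

For small $s$, a single expansion needs fewer samples if we penalize the columns of $\Psi$ that happen to have large entries. Put
\begin{equation}\label{eq:weights}
\omega_j=1+400\sqrt s\,\Big(\sum_{i:\ |\Psi_{ij}|>K/\sqrt m}|\Psi_{ij}|^2\Big)^{1/2},\qquad K=\big(400^2\,2^{p/2}C_M\,sN^{1/d}\big)^{\frac{d-1}4}.
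\end{equation}
These weights depend on the sampling points but not on $f$.

\begin{theorem}[Nonuniform recovery]\label{thm:nonuniform}
Suppose that $m\ge C\,\mm(s,N)\log^3N$, let $\omega$ be given by \eqref{eq:weights}, and fix $c\in\C^N$. With probability at least $0.9$, the bound \eqref{eq:err} holds for all $\varepsilon\ge0$ and all data with $|y_i-f(x_i)|\le\varepsilon$.
\end{theorem}

With fewer samples, recovery can fail even under extremely small noise.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $d\ge2$ there are $c_d>0$ and an orthonormal basis of $L_2(S^d)$ consisting of spherical harmonics, ordered by degree, with the following property. Let $\kappa>0$, $N\ge N_0(d,\kappa)$, $1\le s\le N$, and
\[
m\le c_d\,\mm(s,N)/\log^{4d+1}N .
\]
Let $x_1,\dots,x_m\in S^d$ be deterministic, or random with any joint distribution, and let $\widehat c$ be any function of the points and the data. Then there is an $s$-sparse $c\in\C^N$ with $\|c\|_2=1$ such that, with probability at least $0.4$, some data with $|y_i-f(x_i)|\le N^{-\kappa}$ lead to $\|c-\widehat c\|_2\ge0.9$.
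\end{theorem}

Hence Theorem \ref{thm:nonuniform} is optimal up to logarithmic factors for every $s$. At
\[
s_*=N^{\frac{d+1}{d(d+3)}}
\]
the first two terms of $\mm$ agree, and $\mm(s_*,N)=s_*N^\gamma$. So the exponent $\gamma$ in Theorem \ref{thm:uniform} cannot be lowered, and that theorem is optimal up to logarithmic factors for all $s\ge s_*$. For surfaces, $\gamma=2/5$ and $s_*=N^{3/10}$.

We do not determine the exact order for uniform recovery when $s<s_*$. Also, optimality refers to bounds that hold for all eigenbases. Particular bases, such as the one in \cite{RW}, can be easier. Some stability requirement is needed in Theorem \ref{thm:lower}, because exact values at $2s$ generic points of the sphere determine every $s$-sparse expansion.

\section{Sparse recovery via restricted lower bounds}

In place of the restricted isometry property we use a one-sided condition.

\begin{definition}
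For $r\ge1$ and weights $\omega_j\ge1$, let
\[
T_r(\omega)=\{z\in\C^N:\ \|z\|_2=1,\ \|z\|_{\omega,1}\le\sqrt r\}.
\]
We write $T_r$ if all weights equal $1$, so that $T_r(\omega)\subset T_r$. A matrix $\Psi$ is \emph{bounded below} on a set $T$ if $\|\Psi z\|_2\ge1/2$ for all $z\in T$.
\end{definition}

The following is the usual null space argument; compare \cite{FR,RWw}.

\begin{lemma}\label{lem:rec}
Let $\Psi$ be bounded below on $T_r(\omega)$, let $c$ be feasible for \eqref{eq:bp}, and let $S$ be an index set with $\sum_{j\in S}\omega_j^2\le r/16$. Then
$\|c-\widehat c\|_2\le4r^{-1/2}\|c_{S^c}\|_{\omega,1}+6\varepsilon$.
\end{lemma}

\begin{proof}
Put $z=\widehat c-c$. If $\|z\|_{\omega,1}\le\sqrt r\|z\|_2$, then $\|z\|_2\le2\|\Psi z\|_2\le4\sqrt2\,\varepsilon$. Otherwise, minimality of $\widehat c$ and the Cauchy--Schwarz inequality give
\[
\sqrt r\|z\|_2<\|z\|_{\omega,1}\le2\|z_S\|_{\omega,1}+2\|c_{S^c}\|_{\omega,1}\le\tfrac12\sqrt r\|z\|_2+2\|c_{S^c}\|_{\omega,1}.\qedhere
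\]
\end{proof}

We need three known estimates. In each of them, $Y_1,\dots,Y_m$ are independent copies of a random vector $Y$.

\begin{theorem}[Bounded coordinates, {\cite[Theorem 1.1]{BDJR}}]\label{thm:bdjr}
Let $K,r\ge1$, let $Y\in\C^N$ satisfy $\|Y\|_\infty\le K$, and let $T\subset\{z:\|z\|_1\le\sqrt r\}$. If $m\ge CrK^2\log(eN)\log^2(2rK^2)$, then with probability at least $1-2\exp(-m/(CrK^2))$,
\[
\sup_{z\in T}\Big|\frac1m\sum_{i}|Y_i\cdot z|^2-\E|Y\cdot z|^2\Big|\le\frac1{20}\Big(1+\sup_{z\in T}\E|Y\cdot z|^2\Big).
\]
The constant $C$ is universal.
\end{theorem}

\begin{theorem}[Uniformly convex balls, {\cite[Theorem 2]{GMPT}}]\label{thm:gmpt}
Let $E$ be a real Banach space such that, for some $\theta>0$,
\begin{equation}\label{eq:convex}
\|z+z'\|_E^2+\theta\|z-z'\|_E^2\le2\|z\|_E^2+2\|z'\|_E^2\qquad(z,z'\in E).
\end{equation}
Let $Y\in E^*$ satisfy $\|Y\|_{E^*}\le B$ and $\E\,Y(z)^2\le\|z\|_E^2$ for all $z$. Then for $m\ge2$,
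\[
\E\sup_{\|z\|_E\le1}\Big|\frac1m\sum_iY_i(z)^2-\E\,Y(z)^2\Big|\le C_\theta(\Gamma+\Gamma^2),\qquad\Gamma=B\sqrt{\frac{\log m}m}.
\]
\end{theorem}

The constant in \cite{GMPT} also involves the type $2$ constant of $E^*$, which is bounded in terms of $\theta$.

\begin{theorem}[Matrix Chernoff inequality, \cite{Tropp}]\label{thm:chernoff}
Let $Y\in\C^N$ satisfy $\|Y\|_2\le B$ and $\E\,YY^*\preceq I$. Then $\frac1m\sum_iY_iY_i^*\preceq2I$ with probability at least $1-N\exp(-m/(4B^2))$. If $\E\,YY^*=I$, then $\frac1m\sum_iY_iY_i^*\succeq I/4$ with at least the same probability.
\end{theorem}

\section{Sparse recovery in $L_p$-bounded systems}

The next proposition contains both upper bounds. It holds for any $2<p<\infty$, with constants depending only on $p$.

\begin{proposition}\label{prop:upper}
Let $X\in\C^N$ be a random vector with
\begin{equation}\label{eq:X}
\E|X\cdot z|^2=\|z\|_2^2\ \text{ for all }z,\qquad\max_j\E|X_j|^p\le A,\qquad\|X\|_p^p\le NA .
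\end{equation}
Let the $m$ rows of $\sqrt m\,\Psi$ be independent copies of $X$. For $r\ge1$ put $L=\log(2rNA)$,
\[
K=(100rA)^{\frac1{p-2}},\qquad\omega_j=1+10\sqrt r\Big(\sum_{i:\ |\Psi_{ij}|>K/\sqrt m}|\Psi_{ij}|^2\Big)^{1/2}.
\]
Then $\E\,\omega_j^2\le4$, and each of the following holds with probability at least $1-N^{-10}$.
\begin{enumerate}
\item[(a)] If $m\ge Cr^{1-2/p}(NA)^{2/p}L$, then $\Psi$ is bounded below on $T_r$.
\item[(b)] If $m\ge CrK^2L^3$, then $\Psi$ is bounded below on $T_r(\omega)$.
\item[(c)] If $m\ge Cr(NA^2)^{1/(p-1)}L^3$, then $\Psi$ is bounded below on $T_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $A\ge1$, and that
\begin{equation}\label{eq:tail}
\E\,|X_j|^2\mathbf 1_{\{|X_j|>K\}}\le AK^{2-p}=\frac1{100r}.
\end{equation}
This gives $\E(\omega_j-1)^2\le1$ and hence $\E\,\omega_j^2\le4$.

(a) Let $p'$ be the conjugate exponent and $B=r^{1/2-1/p}(NA)^{1/p}$. For $z\in T_r$, H\"older's inequality gives $\|z\|_{p'}\le r^{1/2-1/p}$ and $|X\cdot z|\le B$. Identify $\C^N$ with $\R^{2N}$, let $|z|_{p'}$ be the real $\ell_{p'}$-norm, and put, as in \cite{GMPT},
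\[
\|z\|_E^2=\|z\|_2^2+r^{2/p-1}|z|_{p'}^2 .
\]
The spaces $\ell_2$ and $\ell_{p'}$ satisfy \eqref{eq:convex} with some $\theta=\theta(p)$, and therefore so does $E$. On $T_r$ we have $\|z\|_E^2\le3$. The functionals $\Re(X\cdot z)$ and $\Im(X\cdot z)$ have $E^*$-norm at most $B$. Applying Theorem \ref{thm:gmpt} to both of them, we see that
\[
Z=\sup_{z\in T_r}\big|\|\Psi z\|_2^2-1\big|
\]
has $\E Z\le1/8$ when $m\ge CB^2L$. The variables $|X\cdot z|^2$, $z\in T_r$, are bounded by $B^2$ and have variance at most $B^2$. By Talagrand's inequality for suprema of empirical processes \cite[Theorem 8.42]{FR}, $Z\le1/2$ except with probability $\exp(-m/(CB^2))$.

(b) Let $X^{(0)}$ be obtained from $X$ by setting the entries of modulus greater than $K$ to zero, and let $\Psi^{(0)}$ be the corresponding matrix. For $z\in T_r$, \eqref{eq:tail} and Minkowski's inequality give $(\E|(X-X^{(0)})\cdot z|^2)^{1/2}\le0.1$. So $0.81\le\E|X^{(0)}\cdot z|^2\le1.21$. By Theorem \ref{thm:bdjr}, with probability at least $1-N^{-12}$,
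\begin{equation}\label{eq:flat}
\|\Psi^{(0)}z\|_2\ge0.8\qquad(z\in T_r).
\end{equation}
Column $j$ of $\Psi-\Psi^{(0)}$ has norm at most $\omega_j/(10\sqrt r)$. Hence $\|(\Psi-\Psi^{(0)})z\|_2\le0.1$ on $T_r(\omega)$, and (b) follows.

(c) We introduce a second threshold $H$ by $rKH^{p-1}=NA$. Then
\[
rKH=NAH^{2-p}=r(100NA^2)^{1/(p-1)},
\]
so the hypothesis reads $m\ge CrKHL^3$. If $H\le K$, then $r^{1-2/p}(NA)^{2/p}=r(KH^{p-1})^{2/p}\le rKH$, and (a) applies. Assume $H>K$. Then \eqref{eq:flat} holds as before. Write
\[
X=X^{(0)}+X^{(1)}+X^{(2)},\qquad\Psi=\Psi^{(0)}+\Psi^{(1)}+\Psi^{(2)},
\]
where $X^{(1)}$ contains the entries with modulus in $(K,H]$ and $X^{(2)}$ those with modulus greater than $H$.

The vector $\Psi^{(1)}z$ may be long, but it is nearly orthogonal to $\Psi^{(0)}z$. Indeed, $|X^{(1)}_j|\le H$ and $\E|X_j^{(1)}|\le AK^{1-p}=1/(100rK)$. By the scalar Chernoff bound, except with probability $N\exp(-m/(300rKH))$,
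\[
\max_j\ m^{-1/2}\sum_i|\Psi^{(1)}_{ij}|\le\frac1{50rK}.
\]
For $z\in T_r$ it follows that
\[
|\langle\Psi^{(0)}z,\Psi^{(1)}z\rangle|\le\|\Psi^{(0)}z\|_\infty\|\Psi^{(1)}z\|_1\le\frac{K\sqrt r}{\sqrt m}\cdot\frac{\sqrt{rm}}{50rK}=0.02 .
\]
With \eqref{eq:flat}, this gives $\|(\Psi^{(0)}+\Psi^{(1)})z\|_2^2\ge0.6$.

For the largest entries we use the last condition in \eqref{eq:X}, which yields $\|X^{(2)}\|_2^2\le NAH^{2-p}=rKH$. Let $\Sigma=\E\,(\Psi^{(2)})^*\Psi^{(2)}$ and apply Theorem \ref{thm:chernoff} to $Y=(\Sigma+I/100)^{-1/2}\overline{X^{(2)}}$. Except with probability $N\exp(-m/(400rKH))$, every $z\in T_r$ satisfies
\[
\|\Psi^{(2)}z\|_2^2\le2\,(z^*\Sigma z+0.01)\le0.04 .
\]
Here $z^*\Sigma z=\E|X^{(2)}\cdot z|^2\le0.01$, again by \eqref{eq:tail} and Minkowski's inequality. Altogether, $\|\Psi z\|_2\ge\sqrt{0.6}-0.2>1/2$.
\end{proof}

\noindent{\bf Proof of Theorems \ref{thm:uniform} and \ref{thm:nonuniform}.}
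Let $X=\rho(x)^{-1/2}(\psi_j(x))_{j\le N}$, with $x$ drawn from $\rho\,d\nu$, and let $A=2^{p/2}C_MN^{1/d}$. The first condition in \eqref{eq:X} is orthonormality. The second follows from \eqref{eq:sogge} and $\rho\ge1/2$. For the third, \eqref{eq:rho} and Jensen's inequality give
\[
\|X\|_p^2=\frac{W(x)}{\rho(x)}\le2\int W\,d\nu\le2\Big(\sum_{j\le N}\int|\psi_j|^p\,d\nu\Big)^{2/p}\le(NA)^{2/p}.
\]
Take $r=1600s$. Then $L\lesssim\log N$, the weights in Proposition \ref{prop:upper} are those in \eqref{eq:weights}, and
\[
r^{1-2/p}(NA)^{2/p}\asymp s^{\frac2{d+1}}N^{\frac{d-1}d},\qquad rK^2\asymp s^{\frac{d+1}2}N^{\frac{d-1}{2d}},\qquad r(NA^2)^{\frac1{p-1}}\asymp sN^\gamma .
\]
Moreover, $\|X\|_2^2\le2C_MN$. So if $m\ge CN\log N$, Theorem \ref{thm:chernoff} shows that $\Psi$ is bounded below on the whole unit sphere with probability at least $1-N^{-10}$.

Let $S$ index $s$ largest entries of $c$. Under the hypothesis of Theorem \ref{thm:uniform}, $\Psi$ is bounded below on $T_r$ with probability at least $1-N^{-10}$, and Lemma \ref{lem:rec} gives \eqref{eq:err}. Under the hypothesis of Theorem \ref{thm:nonuniform}, $\Psi$ is bounded below on $T_r(\omega)$ with that probability. For fixed $c$, Markov's inequality shows that each of
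\[
\sum_{j\in S}\omega_j^2\le100s=\frac r{16},\qquad\|c_{S^c}\|_{\omega,1}\le50\,\sigma_s(c)_1
\]
fails with probability at most $0.04$. Lemma \ref{lem:rec} again gives \eqref{eq:err}. \qed

\begin{remark}
The argument applies to any orthonormal system with an $L_p$ bound. For example, the first $N$ Dirichlet or Neumann eigenfunctions of a compact surface with smooth boundary satisfy $\int|\psi_j|^8\,d\nu\lesssim N$ \cite{SS}. With $p=8$, part (c) gives uniform recovery from $CsN^{3/7}\log^3N$ samples.
\end{remark}

\section{Lower bounds in spherical harmonic systems}

We construct a basis in which many sparse expansions are concentrated on small sets, and these sets are spread over the whole sphere. The basis functions are beams with a short focal zone. Adding beams of consecutive degrees produces a pulse inside that zone. In this section constants depend only on $d$.

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $S^d$, and let $n_\ell\asymp\ell^{d-1}$ be its dimension. Let $G_\ell$ be the Gegenbauer polynomial of index $(d-1)/2$, normalized by $G_\ell(1)=1$. The reproducing kernel of $\mathcal H_\ell$ is $n_\ell G_\ell(x\cdot y)$. By analytic continuation, if $\zeta,\zeta'\in\C^{d+1}$ and $\zeta\cdot\zeta=\zeta'\cdot\zeta'=1$, then $x\mapsto G_\ell(x\cdot\zeta)$ belongs to $\mathcal H_\ell$ and
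\begin{equation}\label{eq:add}
\int G_\ell(x\cdot\zeta)\overline{G_\ell(x\cdot\zeta')}\,d\nu(x)=n_\ell^{-1}G_\ell(\zeta\cdot\overline{\zeta'}).
\end{equation}
Laplace's formula \cite{Szego} states that
\begin{equation}\label{eq:laplace}
G_\ell(\cos\vartheta)=\E\,(\cos\vartheta+iU\sin\vartheta)^\ell\qquad(\vartheta\in\C),
\end{equation}
where $U$ has density proportional to $(1-u^2)^{(d-3)/2}$ on $[-1,1]$. Each $z\in\C$ can be written as
\[
z=\cos(\phi-i\beta)=\cos\phi\cosh\beta+i\sin\phi\sinh\beta,\qquad\phi\in\R,\quad\beta=\beta(z)\ge0 .
\]
The function $\cosh\beta(z)=(|z-1|+|z+1|)/2$ is convex, and \eqref{eq:laplace} gives $|G_\ell(z)|\le e^{\ell\beta(z)}$.

Let $D$ be a large integer. We use degrees $D/2<\ell\le D$ and put
\[
Q=\lceil\log^2D\rceil,\qquad\delta=Q^2/D,
\]
so that $e^{-\ell\delta}\le e^{-Q}$. A quantity is \emph{negligible} if its modulus is at most $D^Ce^{-Q}$. Let $c_0=c_0(d)>0$ be sufficiently small. The constants in Lemmas \ref{lem:orth} and \ref{lem:loc}, and in Steps 1--3 below, do not depend on $c_0$. For a parameter $b$ with $\delta/c_0^2\le b\le c_0$, put
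\[
a=\sqrt{\delta/b}\le c_0,\qquad w=\sqrt{\delta b}=ab .
\]
These will be the aperture and the waist of a beam whose focal zone has length $b$.

A \emph{frame} is a vector $\eta=q+iv$ with $q,v\in\R^{d+1}$ orthonormal. Up to a factor $e^{i\phi}$, it is the same as the oriented great circle $q\cos\tau+v\sin\tau$. The oriented great circles form a manifold of dimension $2(d-1)$ with the rotation invariant metric $\dist(\eta,\eta')=\min_\phi|\eta-e^{i\phi}\eta'|$. A ball of radius $t\le1$ has invariant measure $\asymp t^{2(d-1)}$. The \emph{beam} of degree $\ell$ with frame $\eta$ is
\[
g_{\ell,\eta}(x)=\mu_\ell^{-1}e^{-\ell b}\,G_\ell(x\cdot\zeta),\qquad\zeta=q\cosh b+iv\sinh b,\qquad\mu_\ell^2=n_\ell^{-1}e^{-2\ell b}G_\ell(\cosh2b).
\]
By \eqref{eq:add} it is a unit vector in $\mathcal H_\ell$. By \eqref{eq:laplace},
\[
e^{-2\ell b}G_\ell(\cosh2b)\ge\E\Big(\frac{1+U}2\Big)^\ell\gtrsim\ell^{-(d-1)/2},
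\]
so $D^{-d}\le\mu_\ell\le1$.

\begin{lemma}\label{lem:orth}
The inner product $\langle g_{\ell,\eta},g_{\ell,\eta'}\rangle$ is negligible in each of the following cases.
\begin{enumerate}
\item[(i)] $\dist(\eta,\eta')>3a$.
\item[(ii)] $|\eta-\eta'|\le1$, $|(v+v')\cdot(q'-q)|\le|q-q'|/4$, and either $|q-q'|\ge5w$ or $|v-v'|\ge5a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=\zeta\cdot\overline{\zeta'}$ and $\beta=\beta(z)$. By \eqref{eq:add}, the inner product is negligible if $\beta\le2b-\delta$. We assume $\beta>2b-\delta$ and show that neither case occurs.

(i) We have $|\eta\cdot\overline{\eta'}|+|\eta\cdot\eta'|\le2$. Indeed, after multiplying $\eta$ and $\eta'$ by unimodular numbers, both products are nonnegative, and their sum is then $2\Re\eta\cdot\Re\eta'$. Write $\eta\cdot\overline{\eta'}=2te^{i\phi}$ with $0\le t\le1$. Since $\zeta=(e^b\eta+e^{-b}\overline\eta)/2$,
\[
z=t\cos(\phi-2ib)+\tfrac12\Re(\eta\cdot\eta')=t\cos(\phi-2ib)+(1-t)u
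\]
for some $u\in[-1,1]$. Convexity gives $\cosh\beta\le t\cosh2b+1-t$. Hence $(1-t)(\cosh2b-1)\le\delta\sinh2b$, and
\[
\dist(\eta,\eta')^2=4(1-t)\le4\delta\coth b\le8a^2 .
\]

(ii) Put $P=|q-q'|$ and $V=|v-v'|$. Then
\[
\Re z=\cosh2b-\tfrac12(P^2\cosh^2b+V^2\sinh^2b)>0,\qquad\Im z=\tfrac12\sinh(2b)\,(v+v')\cdot(q'-q).
\]
Write $z=\cos(\phi-i\beta)$. As $\sinh2b\le2\sinh\beta$, we get $|\sin\phi|\le P/4$ and so $\cos\phi\ge1-P^2/16$. Therefore
\[
\tfrac12(P^2+b^2V^2)\le\cosh2b-(1-P^2/16)\cosh(2b-\delta)\le3\delta b+P^2/4 .
\]
This gives $P^2\le12w^2$ and $V^2\le6a^2$.
\end{proof}

Next let $\delta\le h\le b$ and $n=\lceil1/h\rceil$. A \emph{window} is a set of degrees $\{\ell_0,\dots,\ell_0+Q(n-1)\}$ contained in $(D/2,D]$. It has at most $2Q/h$ elements. Given a window, put
\[
F(z)=z^{\ell_0}\Big(\frac{1+z+\dots+z^{n-1}}n\Big)^Q=\sum_\ell F_\ell z^\ell .
\]
On the closed unit disc we have $|F|\le1$, and
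\begin{equation}\label{eq:F}
|F(z)|\le e^{-Q}\quad\text{unless}\quad|z|\ge e^{-\delta}\ \text{ and }\ |z-1|\le6h .
\end{equation}
For $|\tau|\le b$, the \emph{pulse} with center $q\cos\tau+v\sin\tau$ is
\begin{equation}\label{eq:pulse}
u_{\eta,\tau}=\sum_\ell F_\ell\,\mu_\ell\,e^{-i\ell\tau}g_{\ell,\eta}.
\end{equation}
Since $\sum_\ell F_\ell=1$, we have $\|u_{\eta,\tau}\|_2^2=\sum_\ell F_\ell^2\mu_\ell^2\ge D^{-2d-1}$.

\begin{lemma}\label{lem:loc}
For $x\in S^d$ write $x=(x\cdot q)q+(x\cdot v)v+x^\perp$. Then $g_{\ell,\eta}(x)$ is negligible unless $|x^\perp|\le Ca$. Moreover $|u_{\eta,\tau}(x)|\le1$, and $|u_{\eta,\tau}(x)|\le e^{-Q}$ unless
\begin{equation}\label{eq:support}
|x\cdot q-\cos\tau|+|x\cdot v-\sin\tau|\le Ch\quad\text{and}\quad|x^\perp|\le Cw .
\end{equation}
\end{lemma}

\begin{proof}
Write $x\cdot\zeta=\cos\vartheta$ with $\vartheta=\phi-i\beta$, $\beta\ge0$ and $|\phi-\tau|\le\pi$. Then
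\begin{equation}\label{eq:coords}
x\cdot q=\frac{\cosh\beta}{\cosh b}\cos\phi,\qquad x\cdot v=\frac{\sinh\beta}{\sinh b}\sin\phi ,
\end{equation}
so $\beta\le b$. If $\beta<b-\delta$, then $g_{\ell,\eta}(x)$ is negligible. If $\beta\ge b-\delta$, the two quotients in \eqref{eq:coords} are $1-O(w^2)$ and $1-O(a^2)$, and therefore
\begin{equation}\label{eq:perp}
|x^\perp|^2\lesssim w^2+a^2\sin^2\phi .
\end{equation}
This proves the first claim.

By \eqref{eq:laplace}, $u_{\eta,\tau}(x)=\E\,F(e^{-b-i\tau}Z)$, where
\[
Z=\tfrac{1+U}2e^{i\vartheta}+\tfrac{1-U}2e^{-i\vartheta},\qquad|Z|\le e^\beta-(1-U)\sinh\beta\le e^b .
\]
Thus $|u_{\eta,\tau}(x)|\le1$. Suppose that $|u_{\eta,\tau}(x)|>e^{-Q}$. By \eqref{eq:F}, for some value of $U$ we have $|Z|\ge e^{b-\delta}$ and $|e^{-b}Z-e^{i\tau}|\le6h$. The first inequality forces $\beta\ge b-\delta$ and $1-U\lesssim a^2$. Hence
\[
|Z-e^{\beta+i\phi}|=(1-U)|\sin\vartheta|\lesssim a^2(|\phi-\tau|+b).
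\]
As $a^2b=\delta\le h$, the second inequality now gives $|\phi-\tau|\lesssim h+a^2|\phi-\tau|$. Since $a\le c_0$, it follows that $|\phi-\tau|\lesssim h$, and in particular $|\phi|\lesssim b$. Now \eqref{eq:support} follows from \eqref{eq:coords} and \eqref{eq:perp}.
\end{proof}

We can now assemble the pulses.

\begin{proposition}\label{prop:lower}
Let $D$ be large, let $s\ge1$, and let $\Lambda\subset(D/2,D]$ consist of at least $4D/Q$ consecutive integers. There are an orthonormal system of spherical harmonics with degrees in $\Lambda$, finitely many nonzero spaces $V_j$, and sets $E_j\subset S^d$, such that
\begin{enumerate}
\item[(a)] each $V_j$ lies in the span of at most $s$ members of the system;
\item[(b)] if $f\in V_j$, $\|f\|_2\le1$ and $x\notin E_j$, then $f(x)$ is negligible;
\item[(c)] $\displaystyle R:=\frac{\sum_j\dim V_j}{\max_x\#\{j:x\in E_j\}}\gtrsim\frac{\mm(s,D^d)}{\log^{4d+1}D}$.
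\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--3 we use parameters $b,h,\alpha$ with
\begin{equation}\label{eq:param}
\delta\le h\le b\le c_0,\qquad a\le\alpha\le c_0,\qquad\alpha h\le w,
\end{equation}
and we put $k=h^{-1}(\alpha/a)^{d-1}$. They are chosen in Step 4.

\emph{Step 1: one bundle of beams.}
Fix a window. For $y\in5w\Z^{d-1}$ and $\xi\in5a\Z^{d-1}$ with $|y|,|\xi|\le\alpha$, consider the frame given by
\[
q=\big(y,\sqrt{1-|y|^2},0\big),\qquad v=\Big(\xi,\ -\frac{y\cdot\xi}{\sqrt{1-|y|^2}},\ \chi(y,\xi)\Big),
\]
where $\chi>0$ is determined by $|v|=1$. These frames lie within $C\alpha$ of $\eta_0=\mathbf e_d+i\mathbf e_{d+1}$. For two of them, $q'-q$ is orthogonal to $\mathbf e_{d+1}$, so $|(v+v')\cdot(q'-q)|\le C\alpha|q-q'|$. Thus any two distinct frames satisfy Lemma \ref{lem:orth}(ii).

For each frame take the pulses with $\tau\in C_1h\Z$, $|\tau|\le b$, where $C_1$ is so large that their sets \eqref{eq:support} are disjoint. We call the resulting family a \emph{bundle}. Since $aw=\delta$, it has
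\begin{equation}\label{eq:count}
\gtrsim(\alpha^2/\delta)^{d-1}\,b/h
\end{equation}
pulses. Distinct pulses have negligible inner product, by Lemma \ref{lem:orth} if their frames differ and by Lemma \ref{lem:loc} otherwise.

Let $\pi(x)=(x_1,\dots,x_{d-1},x_{d+1})$. Tile $\R^d$ by boxes with side $w$ in the first $d-1$ directions and side $w/\alpha$ in the last. Assign each pulse to the box that contains the projection of its center, which is
\begin{equation}\label{eq:center}
\big(y\cos\tau+\xi\sin\tau,\ \chi(y,\xi)\sin\tau\big).
\end{equation}
If $x$ satisfies \eqref{eq:support}, then $\pi(x)$ differs from \eqref{eq:center} by $O(\alpha h+w)=O(w)$ in the first $d-1$ coordinates and by $O(h+w)=O(w/\alpha)$ in the last. For each occupied box, let $E$ be the set of $x\in S^d$ with $\pi(x)$ in the concentric $C$-fold dilate of the box. All pulses of the box are negligible outside $E$. The sets $E$ have bounded overlap. Since $w\le\alpha$ and $w/\alpha\le b$, they lie in the zone
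\[
\mathcal Z=\{x\in S^d:\ |(x_1,\dots,x_{d-1})|\le C\alpha,\ |x_{d+1}|\le Cb\}.
\]
The $1/D$-neighborhood of $\mathcal Z$ has measure $\lesssim b\alpha^{d-1}$.

Suppose that two pulses with parameters $(y,\xi,\tau)$ and $(y',\xi,\tau')$ are assigned to the same box. Since $\chi\ge1/2$ and $\chi$ is Lipschitz, the last coordinate of \eqref{eq:center} gives $|\tau-\tau'|\lesssim w/\alpha+|y-y'|$. The other coordinates give
\[
|y-y'|\lesssim w+\alpha|\tau-\tau'|\lesssim w+\alpha|y-y'|,
\]
so $|y-y'|\lesssim w$. Thus a box involves $O(1)$ frames for each $\xi$, and $O((\alpha/a)^{d-1})$ frames in all. Each frame contributes at most $2Q/h$ beams. The pulses of one box are therefore made of at most $C_2Qk$ beams.

\emph{Step 2: many bundles.}
As $|\Lambda|\ge4Q/\delta$, the set $\Lambda$ contains $\lceil h/\delta\rceil$ disjoint windows. In each window we place $\lceil c_1\alpha^{-2(d-1)}\rceil$ rotated copies of its bundle. The total number of bundles is
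\[
J\asymp(h/\delta)\,\alpha^{-2(d-1)}.
\]
The rotations $O$ are drawn one after another from Haar measure, conditioned on $\dist(O\eta_0,O'\eta_0)>C_3\alpha$ for all earlier rotations $O'$ of the same window. We take $C_3$ so large that frames from different bundles of one window satisfy Lemma \ref{lem:orth}(i). We then take $c_1$ so small that each conditioning event has measure at least $1/2$.

Given the earlier rotations, a fixed point lies within $1/D$ of the next rotated zone with probability $\lesssim b\alpha^{d-1}$. So the number $Y$ of zones within $1/D$ of that point satisfies $\E e^Y\le\exp(CJb\alpha^{d-1})$. By a union bound over a $1/D$-net, there is a choice of rotations for which every point of $S^d$ lies in $O(Jb\alpha^{d-1}+\log D)$ zones. Fix such a choice. Let $j$ run over the occupied boxes of all bundles, and let $E_j$ be the corresponding rotated sets $E$.

\emph{Step 3: exact orthogonality.}
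For each $\ell$ we have chosen at most $D^C$ beams of degree $\ell$, and their Gram matrix differs negligibly from the identity. Orthonormalize them with the inverse square root of this matrix. Each beam changes negligibly in $L_2$. It also changes negligibly in $L_\infty$, because $\|g\|_\infty\le\sqrt{n_\ell}\|g\|_2$ on $\mathcal H_\ell$. This gives our orthonormal system.

Use the new beams in \eqref{eq:pulse}, and let $V_j$ be the span of the resulting pulses of box $j$. Then (a) holds provided $C_2Qk\le s$. The Gram matrix of these pulses has size at most $D^C$, diagonal entries at least $D^{-2d-1}$, and negligible entries off the diagonal. So the pulses are linearly independent, and a unit vector in $V_j$ has coefficients at most $D^C$ with respect to them. This proves (b). By \eqref{eq:count} and Step 2,
\begin{equation}\label{eq:R}
R\gtrsim\frac{J(\alpha^2/\delta)^{d-1}b/h}{Jb\alpha^{d-1}+\log D}\gtrsim\min\Big\{kw^{1-d},\ \frac{b\,\delta^{-d}}{\log D}\Big\}.
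\end{equation}

\emph{Step 4: the parameters.}
Suppose that $s\ge C_2Q/c_0$. Put
\[
k=\min\Big\{\frac s{C_2Q},\ \Big(\frac{c_0^{d-1}}\delta\Big)^{\frac{d+1}2}\Big\},\qquad b=\max\Big\{\frac1k,\ \delta k^{\frac2{d+1}}\Big\}.
\]
For large $D$ we have $\delta^{(d+1)/(d+3)}\le b\le c_0$, and hence $a\le c_0$. If $k\le1/\delta$, take $h=1/k$ and $\alpha=a$. If $k>1/\delta$, take $h=\delta$ and $\alpha=a(k\delta)^{1/(d-1)}$. In the latter case $b=\delta k^{2/(d+1)}$ and $\alpha^{d-1}=b\le c_0^{d-1}$. In both cases \eqref{eq:param} holds, $k=h^{-1}(\alpha/a)^{d-1}$, and $C_2Qk\le s$.

The inequality $b\ge\delta k^{2/(d+1)}$ is equivalent to $kw^{1-d}\le b\delta^{-d}$. So \eqref{eq:R} gives
\[
R\log D\gtrsim kw^{1-d}=\min\Big\{k^{\frac{d+1}2}\delta^{-\frac{d-1}2},\ k^{\frac2{d+1}}\delta^{1-d}\Big\}.
\]
If $k=s/(C_2Q)$, the right side is $\gtrsim Q^{-2d}\min\{s^{(d+1)/2}D^{(d-1)/2},\,s^{2/(d+1)}D^{d-1}\}$. Otherwise it is $\asymp\delta^{-d}=Q^{-2d}D^d$. This proves (c).

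\emph{Step 5: small sparsity.}
If $s<C_2Q/c_0$, single beams suffice. Take $b=c_0$, one degree $\ell\in\Lambda$, and a maximal set of frames with pairwise distances greater than $3a$. It has $\gtrsim a^{-2(d-1)}$ elements. Orthonormalize their beams as in Step 3. Let $V_j$ be spanned by the $j$th beam, and let $E_j$ be its tube $\{|x^\perp|\le Ca\}$ from Lemma \ref{lem:loc}. The great circles that pass within $O(a)$ of a given point have measure $O(a^{d-1})$. By comparing volumes, each point lies in $O(a^{1-d})$ tubes. Hence
\[
R\gtrsim a^{1-d}\asymp\delta^{-(d-1)/2}\gtrsim Q^{-2d}s^{(d+1)/2}D^{(d-1)/2}.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
For every large power of two $D$, choose disjoint intervals of at least $4D/Q$ integers in $(D/2,D]$, one for each power of two $s\le D^{d+1}$. There is room for them because $Q/\log D\to\infty$. Apply Proposition \ref{prop:lower} to each interval. The resulting systems use disjoint sets of degrees, so their union extends to an orthonormal basis of spherical harmonics.

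Given $N$, let $D$ be the largest power of two such that the first $N$ basis functions include all those of degree at most $D$. Then $D^d\asymp N$, and negligible quantities are smaller than $N^{-\kappa}$ once $N\ge N_0$. Round $s$ down to a power of two, and take the corresponding $V_j$ and $E_j$. If $c_d$ is small, then $m\le10^{-3}R$.

Choose $j$ with probability proportional to $\dim V_j$, and then $f$ uniformly from the unit sphere of $V_j$. This $f$ is $s$-sparse, and its distribution does not depend on the sampling points. Fix the points, and let $m_j$ be the number of them in $E_j$. Write $f=f_0+f_1$, where $f_0$ is the orthogonal projection of $f$ onto the subspace of $V_j$ that vanishes at these $m_j$ points. This subspace has codimension at most $m_j$, so
\[
\E\|f_1\|_2^2\le\frac{\sum_jm_j}{\sum_j\dim V_j}\le\frac mR\le10^{-3}.
\]
Hence $\|f_0\|_2\ge0.9$ with probability at least $0.99$. By Proposition \ref{prop:lower}(b), $|f_0(x_i)|\le N^{-\kappa}$ at \emph{all} sampling points. The data $y_i=f_1(x_i)$ are therefore admissible both for $f$ and for its reflection $f'=f_1-f_0$. When $\|f_0\|_2\ge0.9$, the reconstruction from these data has error at least $0.9$ for one of the two.

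Since $f'$ has the same distribution as $f$, the probability that some admissible data for $f$ lead to an error of at least $0.9$ is at least $0.99/2$. This holds for every choice of points. Averaging over the points and applying Fubini's theorem gives a single $f$ as required. \qed

\begin{remark}\label{rem:bounded}
Reduction to a bounded system, as in \cite{RW,BDWZ}, cannot give Theorem \ref{thm:uniform}. If $|\psi_j|^2\le K^2\rho$ for all $j\le N$ and some probability density $\rho$, then $K^2\ge\int\max_{j\le N}|\psi_j|^2\,d\nu$. On $S^d$ this integral can have order $N^{(d-1)/d}$.

To see this, choose a small fixed fraction of a basis of each $\mathcal H_\ell$, $D/2<\ell\le D$, one function at a time. Let $\mathcal K$ be the reproducing kernel of the orthogonal complement in $\mathcal H_\ell$ of the functions chosen so far. Since $\mathcal K(x,x)\le n_\ell$ and its mean is at least $3n_\ell/4$, we have $\mathcal K(x,x)\ge n_\ell/2$ on half of the sphere. Pick such an $x$ at distance at least $1/D$ from all points used earlier, and add $\mathcal K(\cdot,x)/\mathcal K(x,x)^{1/2}$ to the system. By Bernstein's inequality, this function has modulus $\gtrsim D^{(d-1)/2}$ on a ball of radius $\asymp1/D$ around $x$. The $\asymp D^d$ balls obtained in this way cover a fixed fraction of the sphere.
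\end{remark}

\end{document}
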